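\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bidirectional Age of Incorrect Information at Scale: A Capacity Law for Status Updates among Many Entities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entity in a virtual dynamic environment has a correct view only when its information on all participants is correct at the same instant. The bidirectional age of incorrect information (BAoII) is the time since this last happened. It has been studied for two entities with memoryless updates and instantaneous delivery. We determine its asymptotic minimum over all causal policies for $n$ entities that drift as independent Poisson processes, notice a drift only by measuring, and share a network of finite capacity. For identical entities with fixed drift rate and measurement rate $m$, on one channel of fixed load $\rho\in(0,1)$, the minimum is $(1+o(1))\ln n/(2mx)$, where $(e^x-1)/x=1/\rho$. It is attained by a countdown in which the entities measure at geometrically shrinking intervals with independent offsets. With the same resources, Poisson and periodic measurements give a BAoII exponential in $n$. The law extends to heterogeneous entities with bounded parameters, random packet sizes, a bounded number of network resources, and views that tolerate some errors. If the channel capacity grows as $n^{1+\alpha}$, with $\alpha>0$ and $1/\alpha$ not an integer, the minimum tends to $\lceil1/\alpha\rceil/(2m)$.
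\end{abstract}

\section{Introduction}
Virtual dynamic environments (VDEs), such as shared virtual worlds and systems of digital twins, contain many entities whose states keep changing. Each entity has to measure its own state and report it to the others. Both operations are limited: measurements take energy and processing, and reports compete for the network.

Age of information \cite{yates} describes how recent a report is. Age of incorrect information (AoII) \cite{maatouk} describes how long an estimate has been wrong. Schiavo, Favero, Buratto and Badia \cite{baoii} adapted the latter to VDEs through the bidirectional AoII (BAoII). Their metric treats measurement and transmission as separate actions, and it resets only when several pieces of information are correct \emph{together}. They examine the trade-off between BAoII and update cost for two entities with Poisson measurements and instantaneous delivery, and leave large multi-entity systems to future work. We ask how small the BAoII of such a system can be made, and by which policy.

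Most multi-source studies add up penalties that reset separately. This is the case in AoII scheduling \cite{kriouile,zanni} and in the refreshing of cached pages with Poisson changes \cite{cho}. Among joint criteria, Cosandal, Ulukus and Akar \cite{cosandal} track a joint Markov source one component at a time, using model predictive control methods that are evaluated numerically. Monzon Baeza \cite{decision} derives order statistics of source ages for given independent sampling processes. Denev \emph{et al.} \cite{sharc} order visits and revisits to obtain coherent captures of a web site. Separate sampling and transmission budgets are treated in \cite{banerjee} for the age of one source. To our knowledge, no earlier work gives the optimal growth of a joint AoII with the number of sources.

The closest mechanism to ours is pre-copy migration \cite{theimer,clark}, in which each round resends the memory pages modified during the previous one. We use such rounds as a subroutine. Geometric sequences with a random offset are a standard tool in online search \cite{kao}. What is new here is their use for simultaneous correctness, with a matching lower bound for every adaptive policy.

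We obtain three main results, all for independent Poisson drift. First, for bounded parameters and a load bounded away from $0$ and $1$, we find the minimum BAoII of a large VDE, including its leading constant (Theorem~\ref{th:main}). Second, in the same regime we show that Poisson and periodic measurements are exponentially worse, and that measuring in common rounds loses a constant factor (Theorem~\ref{th:others}). Finally, for identical entities on a lightly loaded channel, we show that additional capacity lowers the BAoII in discrete steps (Theorem~\ref{th:stairs}).

Sec.~\ref{sec:app} describes the motivating applications, and Sec.~\ref{sec:metric} defines the metric. Sec.~\ref{sec:system} contains the model, the policy and the theorems. Sec.~\ref{sec:results} evaluates their consequences, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Multi-Entity Applications}\label{sec:app}
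\subsection{Shared Virtual Worlds}
A joint action in a virtual world may depend on the positions and inputs of all participants. Their updates typically cross a common server or access link. A natural design measures every participant at a fixed tick rate. We will see that this is optimal when delivery is instantaneous, and far from optimal when many participants share a loaded link.

\subsection{Digital Twins and Replicated State}
The twin of a plant or a city combines devices with different change rates, packet sizes and energy budgets. Small average errors per device do not imply that the twin has recently matched the whole physical system. The same holds for a replica of a data store whose changes are found by scanning. Such applications may accept a few wrong entries, so we include a tolerance in the metric.

\section{The Metric: BAoII for Many Entities}\label{sec:metric}
Entity $i\in\{1,\dots,n\}$ \emph{drifts} at the points of a Poisson process of rate $d_i>0$, independently of the others. Every drift creates a new \emph{version} of its state. As in \cite{baoii}, outdated information stays incorrect until it is updated. By \emph{measuring}, an entity acquires its current version. Only acquired versions can be transmitted, and a delivered version is known to everyone. All information is correct at time $0$.

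Entity $k$ is in error about itself if it has not acquired its current version. It is in error about $i\ne k$ if the current version of $i$ has not been delivered. Given an integer $q\ge1$, we call $k$ \emph{correct} when it has fewer than $q$ errors. Its BAoII is
\[
A_k(t)=t-\sup\{t'\le t:\ k\text{ is correct at }t'\}.
\]
For $n=2$ and $q=1$ this is the penalty process of \cite{baoii}. We study its long-term mean and distribution,
\begin{align*}
\Delta_k&=\limsup_{H\to\infty}\frac1H\int_0^H\E A_k(t)\,dt,\\
F_k(y)&=\limsup_{H\to\infty}\frac1H\int_0^H\Prob(A_k(t)\le y)\,dt .
\end{align*}
The closed form in \cite{baoii} is obtained as half of a mean recovery time and does not depend on the drift rate. It differs from the time average $\Delta_k$, and we do not use it.

\section{System Overview}\label{sec:system}
\subsection{Network and Policies}
The versions of entity $i$ have i.i.d.\ positive sizes, distributed as $\xi_i$ with $\E\xi_i=1$ and independent of everything else. The network has $J$ resources. One unit of data from $i$ takes $s_{ji}\ge0$ time units of resource $j$, and each entity uses at least one resource. The transmission rates $r_i(t)$ must satisfy
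\begin{equation}\label{eq:cap}
\sum_i s_{ji}r_i(t)\le1,\qquad j=1,\dots,J.
\end{equation}
A version is delivered once its whole size has been sent. The \emph{load} is $\rho=\max_j\sum_i s_{ji}d_i$.

A \emph{policy} chooses a sequence of measurements at nondecreasing times. The time and the entity of each are measurable functions of an independent random seed and of all earlier outcomes. Transmissions are chosen causally from the same information. A measurement may reveal the entire past of that entity, including version sizes, to a central controller. Lower bounds for this class also apply to decentralized policies.

Let $M_i(H)$ count the measurements of $i$ in $[0,H]$. Given finite budgets $m_i>0$, a policy is \emph{admissible} if $\limsup_H\E M_i(H)/H\le m_i$ for all $i$. We write $\Delta^*$ for the infimum of $\max_k\Delta_k$ over admissible policies.

The \emph{homogeneous channel} is the case $J=1$, $\xi_i=1$, $d_i=d$, $m_i=m$ and $s_{1i}=1/\mu$. It carries $\mu$ packets per unit time and has load $\rho=nd/\mu$.

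Let $u_i(t)$ be the time of the last measurement of $i$ in $[0,t]$, or $0$ if there is none. Let $\mathcal G_t$ be the controller's information at time $t$.

\begin{lemma}\label{lem:fresh}
Given $\mathcal G_t$, the drifts and sizes of the entities after their respective times $u_i(t)$ are independent marked Poisson processes with the original laws. The same holds after any fixed number of measurements, given the seed and their outcomes.
\end{lemma}
\begin{proof}
The second claim follows by induction. Given the earlier outcomes, the next measurement reveals one process on a known interval, and the rest of that process is independent of this interval. For the first claim, split according to the number $a$ of measurements in $[0,t]$. This number is almost surely finite, and the event that it equals $a$ is determined by the seed and the first $a$ outcomes.
\end{proof}

\subsection{Instantaneous Delivery}
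As a baseline, we solve the case in which delivery takes no time, as assumed in \cite{baoii}.

\begin{proposition}\label{prop:inst}
Let $q=1$, $m_i=m$ and $D=\sum_id_i$. With instantaneous delivery, it is optimal for all entities to measure and transmit together every $1/m$ time units, and
\[
\Delta^*=\frac1{2m}-\frac1D+\frac m{D^2}\bigl(1-e^{-D/m}\bigr)<\frac1{2m}.
\]
\end{proposition}
\begin{proof}
Put $a_i=t-u_i(t)$. If $A_k(t)<y$, no entity $i$ drifted in $(u_i(t),t-y]$. By Lemma~\ref{lem:fresh} and concavity,
\begin{align*}
\Prob(A_k(t)\ge y\mid\mathcal G_t)&\ge1-e^{-\sum_id_i(a_i-y)^+}\\
&\ge\sum_i\frac{d_i}D\bigl(1-e^{-D(a_i-y)^+}\bigr).
\end{align*}
Hence $\E A_k(t)\ge\sum_i(d_i/D)\E\Phi'(a_i)$, where $\Phi(0)=0$ and $\Phi'(a)=a-(1-e^{-Da})/D$. The integral of $\Phi'(a_i)$ over $[0,H]$ is the sum of the convex function $\Phi$ over the $M_i(H)+1$ gaps between measurements. Jensen's inequality gives $\Delta_k\ge m\Phi(1/m)$, the stated value. Under the common tick, the mean age at time $a$ after a tick is exactly $\Phi'(a)$, so equality holds.
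\end{proof}

\subsection{The Capacity Law}
With finite capacity, new drifts occur while old ones are being reported. We fix a constant $C\ge2$ and assume that, for some scale $m\ge1$,
\begin{equation}\label{eq:A}
\begin{gathered}
J\le C,\quad d_i\le C,\quad s_{ji}\le C/n,\\
\E\xi_i^2\le C,\quad m/C\le m_i\le Cm,
\end{gathered}
\end{equation}
and that
\begin{equation}\label{eq:B}
1/C\le\rho\le1-1/C .
\end{equation}
Under these assumptions, implied constants and the meaning of ``large'' depend only on $C$. Define
\[
L=\ln\frac n{mq},\qquad\eta=\frac{\ln L}L,\qquad\varphi(x)=\frac{e^x-1}x,
\]
with $\varphi(0)=1$. Let $\kappa>0$ be the unique solution of
\begin{equation}\label{eq:kappa}
\Psi(\kappa):=\max_j\sum_is_{ji}\,d_i\,\varphi(\kappa/m_i)=1 .
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:A} and \eqref{eq:B}, and let $L$ be large. Then
\begin{equation}\label{eq:law}
\Delta^*=\bigl(1+O(\eta)\bigr)\frac L{2\kappa}.
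\end{equation}
More precisely, for every entity $k$ and every $y\ge0$:
\begin{enumerate}
\item[(i)] every admissible policy has $\Delta_k\ge(1-O(\eta))L/(2\kappa)$ and $F_k(y)\le\kappa y/L+O(\eta)$;
\item[(ii)] the countdown policy below is admissible and has $\Delta_k\le(1+O(\eta))L/(2\kappa)$ and $F_k(y)\ge\min\{1,\kappa y/L\}-O(\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:reset}--\ref{app:upper}.
\end{proof}

One policy is therefore asymptotically optimal for all entities at once, both in mean and in distribution.

To describe it, call a set of newly acquired versions a \emph{batch}. Its \emph{workload} on resource $j$ is the sum of their sizes weighted by $s_{ji}$, and its \emph{duration} is the largest workload. Serving the versions at rates proportional to their sizes delivers the batch in exactly this time. Set
\[
\eps=\frac1L,\quad\kappa'=(1-2C\eps)\kappa,\quad x_i=\frac{\kappa'}{m_i},
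\]
and $T=(L+C_0\ln L)/\kappa'$, where $C_0$ is a large constant. Let $z_l=T(1-\eps)^l$, and let $N$ be the first index with $z_N\le q/n$. The \emph{countdown policy} repeats the following cycle.
\begin{enumerate}
\item \emph{Countdown.} A common timer $z$ runs down from $T$ to $z_N$. Entity $i$ draws an independent uniform $U_i\in(0,1)$ and measures whenever $z=Te^{-x_i(U_i+a)}$, $a=0,1,\dots$ The versions acquired in frame $l$, where $z\in[z_l,z_{l-1})$, form a batch that is released at the end of the frame. Batches are sent in order.
\item \emph{Closing rounds.} When all batches have been delivered, all entities measure together. If the new batch has fewer than $q$ versions and duration at most $q/n$, the cycle ends, and the batch is sent at the start of the next cycle. Otherwise the batch is sent and this step is repeated.
\end{enumerate}

The function $\varphi$ arises as follows. An entity that measures at timer value $z$ has been unobserved for $(e^{x_i}-1)z$ time units. The random offset makes the density of its measurements $1/(x_iz)$. It therefore offers traffic at a mean rate of at most $d_i\varphi(x_i)$ throughout the countdown. Equation \eqref{eq:kappa} makes these rates just fill the network.

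\subsection{Other Policies and Other Loads}
\begin{theorem}\label{th:others}
There is $c>0$, depending only on $C$, such that the following hold for every $k$ and every transmission rule.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{th:main}, suppose that the entities measure by independent Poisson clocks of rates at most $m_i$, or periodically with periods at least $1/m_i$ and arbitrary phases. Then $\Delta_k\ge e^{cn/m}/m$.
\item[(ii)] In the same setting with $m_i=m$, every admissible policy in which all entities always measure together has
\[
\Delta_k\ge\bigl(1-O(\eta)\bigr)\frac L{2m\ln(1/\rho)} .
\]
\item[(iii)] Suppose that the first four bounds in \eqref{eq:A} hold, $\rho\ge1+1/C$, $q\le cn$, and $n$ is large. Then $\Delta_k\ge e^{cn}$ for every admissible policy, whatever the budgets.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:others}.
\end{proof}

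The last theorem connects Theorem~\ref{th:main} to Proposition~\ref{prop:inst}.

\begin{theorem}\label{th:stairs}
Consider the homogeneous channel with $q=1$ and fixed $d,m>0$. Let $n\to\infty$ and $\rho\to0$, and put $\gamma=\ln n/\ln(1/\rho)$. If $\gamma\to\infty$, then $2m\Delta^*/\gamma\to1$. If $\gamma$ tends to a positive noninteger $\gamma_0$, then $2m\Delta^*\to\lceil\gamma_0\rceil$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stairs}.
\end{proof}

\section{Results}\label{sec:results}
On the homogeneous channel, $\kappa=m\,x(\rho)$, where $\varphi(x(\rho))=1/\rho$. For $q=1$ and fixed $d$, $m$ and $\rho\in(0,1)$, Theorem~\ref{th:main} applies with scale $\max\{1,m\}$ and gives
\[
\Delta^*=\frac{\ln n+O(\ln\ln n)}{2m\,x(\rho)} .
\]
The common tick of Proposition~\ref{prop:inst} has a BAoII exponential in $n$ at every such load, however small. So does the Poisson policy of \cite{baoii}, for any transmission probability.

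Table~\ref{tab:x} evaluates the constants. Since $e^{x/2}<\varphi(x)<e^x$, the ratio $x(\rho)/\ln(1/\rho)$ lies strictly between $1$ and $2$. By Theorem~\ref{th:others}(ii), every policy based on common rounds, including pre-copy, asymptotically loses at least this factor.

\begin{table}[t]
\caption{Asymptotic Constants for the Homogeneous Channel}
\label{tab:x}
\centering
\begin{tabular}{cccc}
\toprule
Load $\rho$ & $x(\rho)$ & Countdown ratio $e^{x(\rho)}$ & $x(\rho)/\ln(1/\rho)$\\
\midrule
0.10 & 3.615 & 37.1 & 1.57\\
0.25 & 2.337 & 10.3 & 1.69\\
0.50 & 1.256 & 3.51 & 1.81\\
0.75 & 0.550 & 1.73 & 1.91\\
0.90 & 0.207 & 1.23 & 1.97\\
\bottomrule
\end{tabular}
\end{table}

Equation \eqref{eq:law} also gives a dimensioning rule. To first order, a target $\Delta$ is feasible exactly when the effective rates $d_i\varphi(L/(2\Delta m_i))$ satisfy \eqref{eq:cap}. Tolerance enters only through $L$: at fixed $m$, accepting $\sqrt n$ errors asymptotically halves the BAoII. Capacity also has diminishing returns. For $\mu=n^{1+\alpha}$ with $\alpha>0$ and noninteger $1/\alpha$, Theorem~\ref{th:stairs} gives $\Delta^*\to\lceil1/\alpha\rceil/(2m)$. The instantaneous-delivery limit $1/(2m)$ is reached for $\alpha>1$ and not for $\alpha<1$.

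We can now minimize the total cost introduced in \cite{baoii}. Let $\mathcal C=\max_k\Delta_k+k_mm+k_\lambda\lambda$, where $m$ and $\lambda$ are the largest long-term numbers of measurements and of transmissions per unit time made by an entity.

\begin{corollary}
Consider the homogeneous channel with $q=1$ and fixed $d$, $\rho\in(0,1)$, $k_m>0$ and $k_\lambda\ge0$. As $n\to\infty$, the infimum of $\mathcal C$ over all policies is
\[
(1+o(1))\sqrt{2k_m\ln n/x(\rho)} .
\]
Poisson and periodic policies have $\mathcal C=\Omega(n/\ln n)$.
\end{corollary}
\begin{proof}
For $1\le m\le\ln n$, Theorem~\ref{th:main} gives $\Delta^*=(1+o(1))\ln n/(2mx(\rho))$ uniformly. Outside this range, either the age or the measurement cost is $\Omega(\ln n)$. The countdown sends each version at most once, so $\lambda\le d$. Minimizing over $m$ proves the first claim. For the second, put $m'=cn/(2\ln n)$. Either $m\ge m'$, or Theorem~\ref{th:others}(i) with budget $m'$ gives $\Delta_k\ge n^2/m'$.
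\end{proof}

\section{Conclusions}\label{sec:concl}
We determined the asymptotically optimal BAoII of a large VDE with Poisson drift, bounded parameters and a shared network. At a fixed load below one, with fixed rates and no tolerated errors, the optimum grows logarithmically with the number of entities. Poisson and periodic measurements make it grow exponentially. The optimal policy concentrates measurements ahead of a common deadline and staggers them to keep the traffic even.

Our error bound decays slowly, and we have not optimized its constants. The countdown assumes a common clock, free coordination and no propagation delay. The regime $\rho\to1$, the integer values of $\gamma_0$, and sources that can return to earlier states remain open.

\appendices

\section{The Measurement Cost of a Reset}\label{app:reset}
The lower bounds of the three theorems rest on one observation. If the age resets at time $t$, the drift still undiscovered at $t-\tau$ must cross the network within time $\tau$. This holds at every scale $\tau$. Since reset times depend on the drift, we also have to bound the rate of resets caused by unusually little drift.

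Let $\bar s=\max_{j,i}s_{ji}$, $\bar d=\max_id_i$ and $v=\max_i\E\xi_i^2$. In this appendix, $0<\eps\le1/2$ and $0<\tau_0<\tau_1$ are any numbers with
\begin{equation}\label{eq:cond}
\bar d\tau_1\le\eps,\qquad q\bar sv\le\eps^2\tau_0 .
\end{equation}
Put $h=\eps\tau_0$, $\Lambda=\ln(\tau_1/\tau_0)$ and
\[
\beta=\frac{J(2+2\Lambda/\eps)}h\exp\Bigl(-\frac{\eps^2\tau_0}{4\bar sv}\Bigr).
\]
Let $K_i(t)$ count the measurements of $i$ in $(t-\tau_1,t]$, and let $g_i(t,\tau)=\min\{t-u_i(t-\tau),\tau_1\}$.

\begin{lemma}\label{lem:reset}
For every admissible policy and every $k$, there is a random set $\mathcal S\subset h\mathbb Z\cap[2\tau_1,\infty)$, with points at least $\tau_1$ apart, such that for all $t\in\mathcal S$ and all $j$,
\begin{gather}
\sum_is_{ji}d_i\,g_i(t,\tau)\le e^{8\eps}\tau\quad(\tau_0\le\tau\le\tau_1),\label{eq:point}\\
\sum_is_{ji}d_i\,\varphi\Bigl(\frac\Lambda{K_i(t)+1}\Bigr)\le e^{8\eps}.\label{eq:int}
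\end{gather}
Moreover, with $\nu=\limsup_H\E|\mathcal S\cap[0,H]|/H$,
\begin{equation}\label{eq:age}
\begin{gathered}
F_k(y)\le(\nu+\beta)(y+3\tau_1),\\
\Delta_k\ge\frac1{2(\nu+\beta)}-3\tau_1 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: undiscovered work.} Truncate all sizes at $v/\eps$. Since $(x-a)^+\le x^2/(4a)$ for $a>0$, the truncated size $\tilde\xi_i$ has mean at least $1-\eps/4\ge e^{-\eps}$.

Fix a grid point $t\in h\mathbb Z$ with $t\ge2\tau_1$, and a scale $\tau\in[\tau_0,2\tau_1]$. Consider the entities $i$ that drift in $(u_i(t-\tau),t]$ and do not drift in $(t,t+h]$. Let $W_j(\tau)$ be the sum, over these entities, of $s_{ji}$ times the truncated size of the version current at $t$.

Call $t$ \emph{marked} if $k$ is correct at some time in $[t,t+h)$. At such a time at most $q$ current versions are undelivered, counting that of $k$. These contribute at most $q\bar sv/\eps\le h$ to $W_j(\tau)$. Every other version in the sum was acquired after $t-\tau$ and delivered before $t+h$. By \eqref{eq:cap}, a marked point satisfies
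\begin{equation}\label{eq:W}
W_j(\tau)\le\tau+2h\le(1+2\eps)\tau .
\end{equation}

\emph{Step 2: concentration.} By Lemma~\ref{lem:fresh}, given $\mathcal G_{t-\tau}$, the variable $W_j(\tau)$ is a sum of independent nonnegative terms. Its conditional mean is
\[
w_j(\tau)=\sum_is_{ji}\,\E\tilde\xi_i\;e^{-d_ih}\bigl(1-e^{-d_i(t-u_i(t-\tau))}\bigr).
\]
This is nondecreasing in $\tau$ on every sample path. By \eqref{eq:cond} and $1-e^{-x}\ge xe^{-x}$,
\begin{equation}\label{eq:w}
w_j(\tau)\ge e^{-3\eps}\sum_is_{ji}d_i\,g_i(t,\tau).
\end{equation}
The conditional second moments of the terms add up to at most $2\bar sv\,w_j(\tau)$. A sum $X$ of independent nonnegative variables $X_i$ satisfies $\Prob(X\le\E X-a)\le\exp(-a^2/(2\sum_i\E X_i^2))$ for $a>0$ \cite{maurer}. Hence
\begin{equation}\label{eq:luck}
\Prob\bigl(w_j(\tau)\ge\tau_0,\ W_j(\tau)\le(1-\eps)w_j(\tau)\bigr)\le e^{-\frac{\eps^2\tau_0}{4\bar sv}} .
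\end{equation}
Call $t$ \emph{lucky} if this event occurs for some $j$ and some $\tau=\tau_0(1+\eps)^l$ with $0\le l\le\lceil\Lambda/\ln(1+\eps)\rceil$. By a union bound, each grid point is lucky with probability at most $\beta h$.

Suppose that $t$ is marked and not lucky. By \eqref{eq:W}, at each of these scales $w_j(\tau)\le(1+2\eps)\tau/(1-\eps)\le e^{4\eps}\tau$. By monotonicity, $w_j(\tau)\le e^{5\eps}\tau$ on all of $[\tau_0,\tau_1]$. Together with \eqref{eq:w}, this gives \eqref{eq:point}.

\emph{Step 3: integration over scales.} Fix $i$. Let $a_1<\dots<a_P$ be the values $a\in(\tau_0,\tau_1)$ for which $i$ measures at $t-a$, so that $P\le K_i(t)$. Put $a_0=\tau_0$ and $a_{P+1}=\tau_1$. On $(a_l,a_{l+1})$ we have $g_i(t,\tau)=a_{l+1}$. By the inequality of arithmetic and geometric means,
\begin{align*}
\int_{\tau_0}^{\tau_1}\frac{g_i(t,\tau)}{\tau^2}\,d\tau
&=\sum_{l=0}^P\Bigl(\frac{a_{l+1}}{a_l}-1\Bigr)\\
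&\ge(P+1)\bigl(e^{\Lambda/(P+1)}-1\bigr)\\
&\ge\Lambda\,\varphi\Bigl(\frac\Lambda{K_i(t)+1}\Bigr).
\end{align*}
Integrating \eqref{eq:point} against $d\tau/\tau^2$ now gives \eqref{eq:int}.

\emph{Step 4: from resets to age.} Build $\mathcal S$ from left to right among the marked points that are not lucky. Keep a point if it is at least $\tau_1$ after the last one kept. Every time at which $k$ is correct then lies in $[t,t+3\tau_1]$ for some $t$ that is zero, lucky, or in $\mathcal S$. Every time at which $A_k\le y$ lies in one of the corresponding intervals $[t,t+3\tau_1+y]$. Taking expected lengths gives the bound on $F_k$. By Fatou's lemma, $\Delta_k\ge\int_0^\infty(1-F_k(y))\,dy$, which gives the bound on $\Delta_k$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}(i)}\label{app:lower}
The function $\Psi$ is convex and increasing, with $\Psi(0)=\rho$ and
\[
\rho\,\varphi(x/(Cm))\le\Psi(x)\le\rho\,\varphi(Cx/m).
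\]
By \eqref{eq:B}, $\kappa=\Theta(m)$. Convexity and $1-\rho\ge1/C$ give
\begin{equation}\label{eq:slope}
\begin{aligned}
\Psi((1+a)\kappa)&\ge1+a/C&&(a\ge0),\\
\Psi((1-a)\kappa)&\le1-a/C&&(0\le a\le1).
\end{aligned}
\end{equation}

Apply Lemma~\ref{lem:reset} with $\eps=1/L$, $\tau_0=qL^4/n$ and $\tau_1=1/(CmL)$. For large $L$, condition \eqref{eq:cond} holds and
\[
\Lambda=L-O(\ln L),\qquad\beta=O\bigl(m\,e^{L-L^2/(4C^2)}\bigr).
\]
Suppose that $\nu>0$. The windows $(t-\tau_1,t]$, $t\in\mathcal S$, are disjoint, so the counts $K_i(t)$ over $t\in\mathcal S\cap[0,H]$ add up to at most $M_i(H)$. The power series of $\varphi$ shows that $K\mapsto\varphi(\Lambda/(K+1))$ is convex and decreasing. Sum \eqref{eq:int} over $\mathcal S\cap[0,H]$, take expectations, and divide by $\E|\mathcal S\cap[0,H]|$. Jensen's inequality, along a sequence of $H$ that attains $\nu$, yields
\[
\sum_is_{ji}d_i\,\varphi\Bigl(\frac{\Lambda\nu}{m_i+\nu}\Bigr)\le e^{8\eps}\quad\text{for all }j.
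\]
Since $m_i+\nu\le m_i(1+C\nu/m)$, we obtain $\Psi(\Lambda\nu/(1+C\nu/m))\le e^{8\eps}$. By \eqref{eq:slope}, the argument of $\Psi$ is at most $(1+O(\eps))\kappa$. Therefore
\[
\frac1\nu\ge(1-O(\eps))\frac\Lambda\kappa-\frac Cm=\frac{L-O(\ln L)}\kappa .
\]
Thus $\nu+\beta\le(1+O(\eta))\kappa/L$, which also holds if $\nu=0$. As $\tau_1\kappa/L=O(L^{-2})$, both claims follow from \eqref{eq:age}. The bound on $F_k(y)$ is trivial when $\kappa y>L$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}(ii)}\label{app:upper}
Here $\eps=1/L$. For any fixed $C_0$ and large $L$, we have $L/\kappa\le T\le2L/\kappa$. The following estimates therefore hold with constants independent of $C_0$:
\begin{gather*}
x_i=\Theta(1),\qquad nT/q=\Theta(Le^L),\\
\ln(T/z_N)=L+O(\ln L),\qquad N=O(L^2).
\end{gather*}

A cycle ends just after everyone has measured. The batch left over takes at most $q/n<\eps T$, so it is delivered during the first frame of the next cycle, before any other batch is released. By Lemma~\ref{lem:fresh}, the lengths and measurement counts of successive cycles are i.i.d. Every entity is correct at the end of every cycle.

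\emph{Step 1: the countdown leaves little backlog.} Frame $l$ has length $f_l=\eps z_{l-1}$, and we also put $f_{N+1}=\eps z_N$. For large $L$ an entity measures at most once per frame. The measurements of $i$ have density $1/(x_iz)$ in the timer value $z$, and the gap before one of them is at most $(e^{x_i}-1)z$. So $i$ acquires a new version in frame $l$ with probability at most $d_i\varphi(x_i)f_l$.

Let $V_{jl}$ be the workload of batch $l$ on resource $j$, and $B_l=\max_jV_{jl}$ its duration. Each $V_{jl}$ is a sum of independent terms, one per entity. By \eqref{eq:slope}, $\Psi(\kappa')\le1-2\eps$, so
\[
\E V_{jl}\le(1-2\eps)f_l=f_{l+1}-\eps f_l,\quad\operatorname{Var}V_{jl}\le\frac{C^2f_l}n .
\]
It follows that $(B_l-f_{l+1})^+\le\sum_j(V_{jl}-\E V_{jl}-\eps f_l)^+$. By $(x-a)^+\le x^2/(4a)$, this has mean $O(L/n)$. Its root mean square, written $\|\cdot\|_2$, is $O(\sqrt{T/n})$.

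Let $\delta_l\ge0$ be the time by which batch $l$ overruns the end of frame $l+1$, with $\delta_0=0$. Then $\delta_l=(\delta_{l-1}+B_l-f_{l+1})^+$. The wait $\omega$ between the end of the countdown and the first closing round is thus at most $f_{N+1}+\sum_{l\le N}(B_l-f_{l+1})^+$. Hence
\begin{equation}\label{eq:omega}
\E\omega=O\Bigl(\frac{q+L^3}n\Bigr),\quad\|\omega\|_2=O\Bigl(\frac qn+L^2\sqrt{\frac Tn}\Bigr).
\end{equation}

\emph{Step 2: few closing rounds are needed.} For the analysis, continue the rounds forever, ignoring the stopping rule. For $p\ge1$, let $Z_p$ be the number of versions found in round $p$ and $Y_p/n$ the duration of their batch. Put $Y_0=n\omega+q\max_ie^{x_i}$. For every $p\ge0$, when round $p+1$ starts, no entity has been unobserved for longer than $Y_p/n$.

Let $\E_p$ and $\Prob_p$ denote conditioning on the outcomes before round $p+1$. By Lemma~\ref{lem:fresh}, each workload in that round has conditional mean at most $\rho Y_p/n$ and variance at most $C^2Y_p/n^2$. The largest workload is at most the largest mean plus the sum of the $J$ absolute deviations. Thus
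\begin{gather*}
(\E_pY_{p+1}^2)^{1/2}\le\rho Y_p+C^2\sqrt{Y_p},\\
\E_pZ_{p+1}\le CY_p,\qquad\Prob_p(Y_{p+1}=0)\ge e^{-CY_p}.
\end{gather*}
In particular, $0$ is absorbing, and $\E_pY_{p+1}^2\le\theta_1Y_p^2+C_1$ for constants $\theta_1<1$ and $C_1>0$.

Choose $y_*>0$ with $(1-\theta_1)y_*^2=2C_1$, and put $b=2C_1e^{Cy_*}$. Define $G(y)=y^2+b$ for $y>0$, and $G(0)=0$. Then $\E_pG(Y_{p+1})\le\theta_1Y_p^2+C_1+b(1-e^{-CY_p})$, which is at most
\[
\begin{cases}
\theta_1Y_p^2+b-C_1,&0<Y_p\le y_*,\\
\frac{1+\theta_1}2Y_p^2+b,&Y_p>y_*.
\end{cases}
\]
In both cases this is at most $\theta^2G(Y_p)$ for a constant $\theta<1$. Iterating,
\begin{equation}\label{eq:decay}
(\E_0Y_p^2)^{1/2}\le\theta^p\bigl(Y_0+\sqrt b\bigr).
\end{equation}
Round $p\ge1$ fails the stopping test only if $Z_p\ge q$ or $Y_p>q$. By Markov's inequality, \eqref{eq:omega} and \eqref{eq:decay}, this has probability $O(\theta^p(1+\E Y_0)/q)=O(\theta^pL^3)$. The expected number of closing rounds is therefore $O(\ln L)$.

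\emph{Step 3: rates and ages.} The cycle length $T_c$ satisfies $|T_c-T|\le z_N+\omega+\sum_{p\ge1}Y_p/n$. By \eqref{eq:omega} and \eqref{eq:decay},
\[
\|T_c-T\|_2=O\bigl(q/n+L^2\sqrt{T/n}\bigr)=O\bigl(TL^2e^{-L/2}\bigr).
\]
On average, entity $i$ makes $\ln(T/z_N)/x_i$ measurements in the countdown and $O(\ln L)$ in the closing rounds. By the renewal reward theorem, its measurement rate is
\[
\frac{L+O(\ln L)}{x_iT}=m_i\,\frac{L+O(\ln L)}{L+C_0\ln L},
\]
which is at most $m_i$ when $C_0$ is large enough. Finally, $A_k(t)$ is at most the time since the current cycle began. Hence
\[
\Delta_k\le\frac{\E T_c^2}{2\,\E T_c},\qquad F_k(y)\ge\frac{\E\min\{T_c,y\}}{\E T_c}.
\]
Since $T=(1+O(\eta))L/\kappa$, both claims follow. \hfill$\square$

\section{Proof of Theorem~\ref{th:others}}\label{app:others}
(i) Choose a constant $\Lambda$ with $\varphi(\Lambda/(C^3+1))>Ce^4$. Apply Lemma~\ref{lem:reset} with $\eps=1/2$, $\tau_1=1/(2Cm)$ and $\tau_0=e^{-\Lambda}\tau_1$. Condition \eqref{eq:cond} holds for large $L$.

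Let $j$ be a resource of load $\rho$. If $\sum_iK_i(t)\le n$, the average of the $K_i(t)$ with weights $s_{ji}d_i/\rho$ is at most $C^3$. By Jensen's inequality, the left side of \eqref{eq:int} then exceeds $e^4$. So every $t\in\mathcal S$ has $\sum_iK_i(t)>n$.

For periodic measurements this is impossible, since $K_i(t)\le1$. For Poisson clocks, the sum at a fixed grid point is Poisson with mean at most $n/2$. It exceeds $n$ with probability at most $(e/4)^{n/2}\le e^{-n/6}$. In both cases $\nu\le e^{-n/6}/h$, so $\nu+\beta=O(me^{-c'n/m})$ for a constant $c'>0$. As $n/m\ge e^L$ is large, \eqref{eq:age} gives the claim.

(ii) Use the parameters of Appendix~\ref{app:lower}. All the $g_i$ now coincide, so \eqref{eq:point} gives $\rho\,g_i(t,\tau)\le e^{8\eps}\tau$. In the notation of Step 3 of Lemma~\ref{lem:reset}, letting $\tau\downarrow a_l$ shows that $a_{l+1}/a_l\le e^{8\eps}/\rho$. Hence
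\[
K_i(t)+1\ge\frac\Lambda{\ln(1/\rho)+8\eps}\quad\text{for all }t\in\mathcal S .
\]
The windows are disjoint, so $\nu\le(1+O(\eta))m\ln(1/\rho)/L$. The claim follows from \eqref{eq:age}.

(iii) Take a constant $\eps$ with $e^{8\eps}<1+1/C$, and set $\tau_1=\eps/C$ and $\tau_0=\tau_1/2$. Condition \eqref{eq:cond} holds when $q/n$ is small enough. Since $\varphi\ge1$, inequality \eqref{eq:int} fails on the most loaded resource, so $\mathcal S$ is empty. Also $\beta=O(e^{-c'n})$ for a constant $c'>0$, and \eqref{eq:age} gives the claim. \hfill$\square$

\section{Proof of Theorem~\ref{th:stairs}}\label{app:stairs}
\emph{Lower bound.} Put $\zeta=\ln(1/\rho)$, so that $\zeta\to\infty$ and $\ln\mu=(\gamma+1)\zeta+\ln d$. In both cases of the theorem, $\mu$ is at most polynomial in $n$. Apply Lemma~\ref{lem:reset} with $\eps=1/2$, $\tau_0=(\ln n)^2/\mu$ and $\tau_1=1/\ln n$. Then \eqref{eq:cond} holds for large $n$, $\Lambda=(1+o(1))(\gamma+1)\zeta$, and $\beta$ vanishes faster than every power of $1/n$.

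For $t\in\mathcal S$, inequality \eqref{eq:int} bounds the average of $\varphi(\Lambda/(K_i(t)+1))$ over $i$ by $e^{4+\zeta}$. Fix $a>0$. Since $e^{4+\zeta}/\varphi((1+a)\zeta)\to0$, all but $o(n)$ entities satisfy
\[
K_i(t)+1\ge\frac\Lambda{(1+a)\zeta}=(1+o(1))\frac{\gamma+1}{1+a},
\]
uniformly in $t$ and in the policy. If $\gamma\to\gamma_0$ and $a$ is small, these entities have $K_i(t)>\lfloor\gamma_0\rfloor$, hence $K_i(t)\ge\lceil\gamma_0\rceil$. Summing over entities and over the disjoint windows gives $\nu\le(1+o(1))m/\lceil\gamma_0\rceil$. If $\gamma\to\infty$, the same sum gives $\nu\le(1+a+o(1))m/\gamma$, with $a$ arbitrary. The lower bounds follow from \eqref{eq:age}.

\emph{Upper bound.} Let $K=\lceil\gamma_0\rceil$ if $\gamma\to\gamma_0$, and $K=\lceil\gamma\rceil+1$ if $\gamma\to\infty$. In both cases $n\rho^K=\rho^{K-\gamma}\to0$. At the start of each period of length $T=K/m$, run $K$ consecutive pre-copy rounds, abandoning them if the period ends. In each round everyone measures, and all current versions not yet delivered are sent. This policy is admissible.

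The first round lasts at most $n/\mu=\rho/d$. Each later round has a mean duration at most $\rho$ times that of the previous one. The rounds therefore take longer than $\sqrt\rho$ in total with probability $O(\sqrt\rho)$. A drift occurs during the last round with probability at most $nd\cdot\rho^K/d\to0$. So, whatever the past, all entities are correct at some time in the first $\sqrt\rho$ time units of the period with probability $1-o(1)$.

The number of consecutive failed periods is dominated by a geometric variable of mean $o(1)$. At time $u\ge\sqrt\rho$ into a period the mean age is thus at most $u+o(T)$, and before that it is $O(T)$. Hence $\Delta_k\le(1+o(1))K/(2m)$ for every $k$. \hfill$\square$

\end{document}
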